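# The Impact of Demand Recovery on the Approximability of Promotion Uplift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *uplift* of a promotion calendar is the profit it adds to never promoting. Existing guarantees for the Promotion Optimization Problem (POP) concern total profit, most of which is earned without any promotion. We ask what fraction of the optimal uplift can be guaranteed in polynomial time when past prices have a log-log or log-linear effect on demand and the memory is arbitrary. The answer is governed by one number χ ≥ 1, the largest factor by which the recovery of demand accelerates after a promotion. It equals 1 exactly when the lag coefficients are convex. The standard linear programming (LP) approximation can lose an arbitrarily large multiple of the optimal uplift, even for χ = 1. Adding one constraint per variable and rounding secures an Ω(1/χ) fraction when seasonal rises and single dips are bounded. We then consider *regular* instances, in which seasonality, lifts, dips and ratios of discount depths are bounded and dips end within the horizon. For these we attain (1−ε)/χ for every fixed ε > 0. Under the Almost-Exponential Time Hypothesis, 1/χ is the exact threshold for every fixed χ > 1. For additive demand, deciding whether any calendar has positive uplift is NP-hard.

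*Key words:* Promotion Optimization, Incremental Profit, Approximation Algorithms, Hardness of Approximation

## 1. Introduction

A promotion raises sales in its own week and depresses them in the weeks that follow. Cohen et al. (2017) model this trade-off by the POP. They approximate it by an LP that values each promotion as if it were the only one. For multiplicative demand, they prove that the LP calendar earns at least a fraction $\underline R$ of the optimal total profit.

Their coffee case study shows how little of that total is at stake. In the working-paper version, the LP calendar earns \$19,055 and never promoting earns \$17,890, which is 93.9% as much. The guarantee for that instance is $\underline R=87.5\%$. The slack in the guarantee is thus larger than the whole gain from promoting.

The distinction matters even in tiny instances. Take three weeks, each with a regular profit of 1. A promotion in week 1 or 2 multiplies that week's profit by 1.6 and halves the next week's. Each promotion alone adds 0.1, so the LP selects both. Together they earn $1.6+0.8+0.5=2.9$, less than doing nothing. This leads to our question: *what fraction of the optimal uplift can an efficient method guarantee?*

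We show that the answer depends on the shape of the recovery. Let $\beta_1\ge\dots\ge\beta_M>0$ be the coefficients of past prices, and let $\beta_m=0$ for $m>M$. Then $\Delta_m=\beta_m-\beta_{m+1}$ is the speed of recovery $m$ periods after a promotion. Define

$$\chi=\max_{1\le m\le m'\le M}\frac{\Delta_{m'}}{\Delta_m},\tag{1}$$

with $\chi=\infty$ if some $\Delta_m$ with $m\le M$ is zero. For example, the profiles $(1.078,0.067)$ and $(0.5,0.3,0.2,0.1)$ in Cohen et al. have $\chi=1$, while their profile $(0.518,0.465)$ has $\chi\approx8.8$.

### Contributions

The first three results concern the multiplicative model (2) below. The horizon, the memory and the business rules are all part of the input.

- *We give an LP with a guarantee on uplift.* It keeps the original variables and objective. Its value is an upper bound on the optimal uplift, and rounding recovers a fraction $1/(4\chi(\sigma+3))$ of that value. The parameter $\sigma$ depends only on seasonal rises and on the size of one dip (Theorem 1).
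- *We attain $(1-\varepsilon)/\chi$ on regular instances.* In particular, regular instances with convex lags admit a polynomial-time approximation scheme for uplift, however small the uplift is relative to total profit (Theorem 2).
- *We show that $1/\chi$ is the exact threshold on regular instances.* This holds for every fixed $\chi>1$ under the Almost-Exponential Time Hypothesis. When $\chi$ is unbounded, its exponent cannot be improved unless P = NP (Theorem 3).
- *We show that additive demand admits no positive guarantee unless P = NP.* This holds even for linear demand with two prices and $\chi$ arbitrarily close to 1 (Proposition 2).

## 2. Literature review

Our work draws on three streams: promotion planning, approximation algorithms and hardness of approximation.

The model and the original LP are due to Cohen et al. (2017). Their Lemma 1 shows that earlier promotions reduce the marginal profit of a profitable last promotion, and our Lemma 1 refines this observation. Cohen et al. (2020) give an exact algorithm that is exponential in the memory and prove NP-hardness for unrestricted demand. Their algorithm also maximizes uplift, so our results matter when the memory is long. Cohen et al. (2021) obtain parametric bounds for several items, Cohen-Hillel et al. (2023) treat peak-end demand, and He and Tawarmalani (2024) develop exact integer formulations.

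To our knowledge, the approximability of uplift in this model has not been studied. It does not follow from results on total profit. In our hard multiplicative instances, the empty calendar already earns a $1-o(1)$ fraction of the optimal total. Guarantees for nonnegative submodular functions do not apply either, since uplift can be negative.

Our algorithms adapt several known ideas. The ordered constraints of our LP follow the inductive-independence relaxation of Hoefer et al. (2011), and we round by the pipage method of Ageev and Sviridenko (2004). The approximation scheme uses shifting (Hochbaum and Maass 1985). It summarizes past promotions in the manner of sliding-window histograms (Datar et al. 2002, Gibbons and Tirthapura 2002), which Cohen and Strauss (2006) applied to decaying sums. Such summaries take order $\log^2T$ bits, which would give a quasi-polynomial state space. We show that $O(\log T)$ bits suffice at most of the promotion dates.

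Our lower bounds start from theorems of Zuckerman (2007) and Manurangsi (2026). Encoding a graph by integers with distinct differences is a known device, used for circulant graphs by Codenotti et al. (1998).

Section 3 presents the model and Section 4 formulates the uplift problem. Section 5 develops the LP, Section 6 determines the threshold, and Section 7 concludes. The longer proofs are in the Appendices.

## 3. Model and Assumptions

There are $T$ periods, a price ladder $q^0>\dots>q^K$ with regular price $q^0$, and unit costs $c_t$. Prices before period 1 are regular. Except in Section 6.3, demand is

$$d_t=f_t(p_t)\exp\Big(-\sum_{m=1}^M\beta_m\,z(p_{t-m})\Big).\tag{2}$$

The functions $f_t\geq0$ are arbitrary. The *depths* $z_k=z(q^k)$ satisfy $0=z_0<z_1<\dots<z_K$. Log-log demand has $z(p)=\ln(q^0/p)$, and log-linear demand has $z(p)=q^0-p$. We rescale $z$ and $\beta$ so that $z_1=1$, which leaves $\chi$ unchanged.

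We assume that the regular profits $r_t=(q^0-c_t)f_t(q^0)$ are positive, and we set $r_t=0$ for $t>T$. A *promotion* $u$ consists of a date $t_u$ and a price $q^k$ with $k\ge1$. We write:

- $z_u=z_k$ for its depth;
- $a_u=(q^k-c_{t_u})f_{t_u}(q^k)-r_{t_u}$ for its lift;
- $R_{uj}=r_{t_u+j}(1-e^{-z_u\beta_j})$ for the profit it removes $j$ periods later;
- $b_u=a_u-\sum_{j=1}^MR_{uj}$ for its stand-alone gain.

The $b_u$ are the objective coefficients of the original LP. We call $u$ *profitable* if $b_u>0$, and we write $b(A)=\sum_{u\in A}b_u$.

### 3.1. Business Rules

A *calendar* is a set of promotions with distinct dates. It is *feasible* if it has at most $L$ promotions and any two of its dates differ by more than $S$. Here $L\ge1$ and $S\ge0$ are integers. Subsets of feasible calendars are feasible.

### 3.2. Assumptions

An instance is specified by $L$, $S$ and rational numbers $r_t,b_u,z_k,\beta_m$. We treat evaluations of elementary functions as exact. The optimal uplift is at least $\max_ub_u$, so working with polynomially many bits changes our guarantees by an exponentially small amount.

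Theorem 2 needs the following condition. Theorem 1 does not.

**Definition 1.** For an integer $\Gamma\ge2$, an instance is *$\Gamma$-regular* if, in suitable units of money:

1. $1\le r_t\le\Gamma$ for all $t\le T$, and $a_u\le\Gamma$ for all $u$;
2. $z_K\le\Gamma$ and $z_K\beta_1\le\Gamma$;
3. no promotion in the last $M$ periods is profitable.

Condition 3 ensures that every relevant dip is counted in full. It describes a retailer who adds $M$ promotion-free periods to the accounting horizon. Regularity places no bound on $T,M,K,L,S$ or $\chi$, and no lower bound on the positive gains $b_u$.

## 4. Problem Formulation

Let $POP(A)$ be the total profit of calendar $A$. We study

$$U^*=\max\{U(A):A\text{ feasible}\},\qquad U(A)=POP(A)-POP(\emptyset).$$

A *curve* is a nonincreasing vector $H=(H_0,\dots,H_M)$ with $H_M=0$. We write $H\preceq H'$ if $H'-H$ is a curve. Equivalently, every drop $H_j-H_{j+1}$ is at most the corresponding drop of $H'$. The fatigue that $u$ inherits from $A$ is the curve

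$$H^{A,u}_j=\sum_{v\in A:\,t_v<t_u}z_v\,\beta_{t_u-t_v+j}.$$

For any curve $H$, define

$$\pi_u(H)=a_ue^{-H_0}-\sum_jR_{uj}e^{-H_j}=e^{-H_0}\Big[b_u-\sum_jR_{uj}\big(e^{H_0-H_j}-1\big)\Big],\tag{3}$$

and let $\pi_u^+=\max\{\pi_u,0\}$. For profitable $u$, define the linear functional

$$\kappa_u(H)=H_0+\frac1{b_u}\sum_jR_{uj}(H_0-H_j).$$

It is nonnegative on curves, and hence nondecreasing with respect to $\preceq$.

**Lemma 1 (Marginal profits).**

1. *$U(A)=\sum_{u\in A}\pi_u(H^{A,u})$.*
2. *$\pi_u^+$ is nonincreasing with respect to $\preceq$, and $\pi_u(0)=b_u$.*
3. *If $u$ is profitable and $H,H'$ are curves, then*
$$\pi_u^+(H)\le b_ue^{-\kappa_u(H)}\qquad\text{and}\qquad\pi_u^+(H+H')\ge\pi_u^+(H)-b_u\kappa_u(H').$$

*Proof.* Add the promotions of $A$ in chronological order. Adding $u$ changes the profit by $\pi_u(H^{A,u})$, which proves part 1. Part 2 follows from the second form in (3).

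For part 3, the bracket in (3) is at most $b_u(1-x)\le b_ue^{-x}$, where $x=\kappa_u(H)-H_0$. This gives the first inequality. For the second, we may assume $0<\pi_u(H)\le b_u$. Then

$$\begin{aligned}\pi_u(H+H')&=e^{-H'_0}\pi_u(H)-\sum_jR_{uj}e^{-H_j}\big(e^{-H'_j}-e^{-H'_0}\big)\\&\ge\pi_u(H)-b_uH'_0-\sum_jR_{uj}(H'_0-H'_j).\qquad\square\end{aligned}$$

By parts 1 and 2, deleting all promotions with nonpositive marginal profit never lowers $U$. Hence some optimal calendar contains only profitable promotions.

The functional $\kappa_u$ explains why recovery speed matters. If demand recovers just after $t_u$, then $u$ earns its lift on depressed demand but pays its dip on recovered demand. When $b_u$ is small, this effect dominates.

The original LP maximizes $b(A)$ over feasible calendars. Let $N=\min\{L,\lfloor M/(S+1)\rfloor+1\}$.

**Proposition 1.**

1. *There is a sequence of 2-regular instances with $\chi=1$ and $U^*>0$ along which $\underline R\to1$, while the LP calendar $A$ has $U(A)/U^*\to-\infty$.*
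2. *On every instance, the LP with $S$ replaced by $\max\{S,M\}$ returns a calendar with uplift at least $U^*/N$.*

*Proof.* Part 1 is proved in Section 6.2. For part 2, let $O$ be an optimal calendar of profitable promotions, so that $U^*\le b(O)$. Split $O$ by chronological rank modulo $N$. Each class has at most one element or has gaps larger than $\max\{S,M\}$. On such calendars $U=b$, and some class carries at least $b(O)/N$. $\square$

Both of our algorithms first replace the lags by convex ones. Suppose $\chi<\infty$, and put

$$\underline\Delta_m=\min_{1\le i\le m}\Delta_i,\qquad\alpha_m=\sum_{i\ge m}\underline\Delta_i.$$

Then $\underline\Delta_m\le\Delta_m\le\chi\underline\Delta_m$. Since $\underline\Delta$ is nonincreasing, the curves $\alpha^{(m)}=(\alpha_{m+j})_{j=0}^M$ satisfy

$$\alpha^{(m')}\preceq\alpha^{(m)}\qquad\text{for }m'\ge m\ge1.\tag{4}$$

Define

$$C^{A,u}=\sum_{v\in A:\,t_v<t_u}z_v\,\alpha^{(t_u-t_v)},\qquad\Phi(A)=\sum_{u\in A}\pi_u^+(C^{A,u}).$$

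Let $\Phi^*$ be the maximum of $\Phi$ over feasible calendars. Since $C^{A,u}\preceq H^{A,u}$, we have $\Phi^*\ge U^*$.

We call $A$ *viable* if every term of $\Phi(A)$ is positive. Deleting the promotions with zero terms makes a calendar viable and does not lower $\Phi$. Viable calendars contain only profitable promotions.

**Lemma 2 (Thinning).** *Given a feasible $A$, one can find in polynomial time a subset $A'\subseteq A$ with $U(A')\ge\Phi(A)/\chi$.*

*Proof.* Assume $A$ is viable, and keep each promotion independently with probability $p=1/\chi$. Let $\psi(x)=-\ln(1-p+pe^{-x})$. Then $\psi(0)=0$ and $0\le\psi'\le p$ on $[0,\infty)$. By independence,

$$\mathbb E\,U(A')=p\sum_{u\in A}\pi_u(\hat H^u),\qquad\hat H^u_j=\sum_{v\in A:\,t_v<t_u}\psi(z_v\beta_{t_u-t_v+j}).$$

Each $\hat H^u$ is a curve, and $p\Delta_m\le\underline\Delta_m$ gives $\hat H^u\preceq C^{A,u}$. Hence $\pi_u(\hat H^u)\ge\pi_u(C^{A,u})>0$, and $\mathbb E\,U(A')\ge p\,\Phi(A)$. The expectation remains an explicit sum of products when some choices are fixed. The method of conditional expectations therefore finds $A'$. $\square$

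## 5. LP Approximation

Let $\rho=\max\{r_{t'}/r_t:t\le t'\le\min(t+M,T)\}$ be the largest seasonal rise within one memory span. Put $\sigma=\rho$ if $K=1$, and $\sigma=\rho(1+z_K\beta_1)$ otherwise. From $x/(1+x)\le1-e^{-x}\le x$ we obtain

$$R_{uj}/z_u\le\sigma R_{vj}/z_v\qquad\text{whenever }0\le t_u-t_v\le M.\tag{5}$$

In this section we consider only profitable promotions. For $t_v<t_u$, let $\kappa(v,u)=z_v\kappa_u(\alpha^{(t_u-t_v)})$. Order the promotions by increasing $b_u/z_u$, breaking ties arbitrarily, and write $v\lhd u$ if $v$ comes first. For $v\lhd u$, set

$$D_{uv}=\begin{cases}1&\text{if }|t_u-t_v|\le S,\\ \min\{1,\kappa(v,u)\}&\text{if }t_v<t_u-S,\\ \min\{1,\,b_v\kappa(u,v)/b_u\}&\text{if }t_v>t_u+S.\end{cases}$$

The strengthened program is

$$\begin{aligned}\max\ &\sum_ub_uy_u\\ \text{s.t. }&\sum_uy_u\le L,\qquad\sum_{u:\,t\le t_u\le t+S}y_u\le1\quad\forall t,\qquad y\ge0,\\&\sum_{v\lhd u}D_{uv}y_v\le\sigma+3\quad\forall u.\end{aligned}\tag{LP+}$$

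Only the last family of constraints is new.

**Theorem 1.** *Suppose demand is given by (2) and $\chi<\infty$. Let $V$ be the value of (LP+). Then $U^*\le V$, and one can find in polynomial time a feasible calendar $A$ with*

$$U(A)\ge\frac{V}{4\chi(\sigma+3)}.$$

*Proof.* **Step 1: the upper bound.** Let $O$ maximize $\sum_{u\in A}b_u\exp(-\kappa_u(C^{A,u}))$ over feasible calendars $A$. Set $y_u=\exp(-\kappa_u(C^{O,u}))$ on $O$ and $y_u=0$ elsewhere. By Lemma 1, $\sum_ub_uy_u\ge\Phi^*\ge U^*$. The vector $y$ satisfies the business rules, so it remains to check the new constraints.

Deleting a promotion $v$ from $O$ cannot improve it. Together with $e^x-1\ge x$, this gives

$$\sum_{w\in O:\,t_w>t_v}b_wy_w\kappa(v,w)\le b_v\qquad\text{for }v\in O.\tag{6}$$

Fix $u$, and consider the promotions $v\in O$ with $v\lhd u$.

Among those with $t_v\ge t_u$, the earliest one, $v_0$, contributes at most 1 to the constraint of $u$. Every other $v$ has $t_v>t_u+S$, and (4) gives $\kappa(u,v)\le(z_u/z_{v_0})\kappa(v_0,v)$. By (6), these contribute at most $z_ub_{v_0}/(z_{v_0}b_u)\le1$ in total.

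List those with $t_v<t_u$ chronologically as $v_1,\dots,v_n$, and put $x_i=\kappa(v_i,u)/\sigma$. We claim that $\kappa(v_i,v_l)\ge x_i$ for $i<l$. If $t_u-t_{v_i}>M$, then $x_i=0$. Otherwise, (5) and $v_l\lhd u$ give $\kappa_u\le\sigma\kappa_{v_l}$ on curves, and (4) gives the claim. Hence

$$y_{v_l}\le Y_l:=e^{-x_1-\dots-x_{l-1}}.$$

For $l<n$ we have $t_{v_l}<t_u-S$, so

$$D_{uv_l}=\min\{1,\sigma x_l\}\le\frac{(\sigma+1)x_l}{1+x_l}\le(\sigma+1)(1-e^{-x_l}).$$

These promotions therefore contribute at most $(\sigma+1)\sum_{l<n}(Y_l-Y_{l+1})+Y_n\le\sigma+1$. The left side of the constraint is at most $\sigma+3$, as required.

**Step 2: rounding.** Consider the multilinear function

$$\Psi(x)=\sum_ub_ux_u\Big(1-\sum_{v\lhd u}D_{uv}x_v\Big).$$

If $y$ is optimal for (LP+), then $x=y/(2\sigma+6)$ satisfies $\Psi(x)\ge V/(4\sigma+12)$.

The cross terms of $\Psi$ are nonpositive. So $\Psi$ is convex along any direction that raises one coordinate and lowers another by the same amount. Moving to endpoints in such directions, we reach a point with at most one fractional coordinate, without lowering $\Psi$ or changing $\sum_ux_u$. We round that coordinate in the better direction. The result is a set of at most $L$ promotions.

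Next, delete every $u$ whose parenthesis in $\Psi$ is nonpositive. This does not lower $\Psi$. In the remaining set $X$, every pair has $D_{uv}<1$. Thus $X$ is feasible and none of its coefficients is truncated. By Lemma 1,

$$\frac V{4(\sigma+3)}\le\Psi(X)=\sum_{u\in X}b_u\big(1-\kappa_u(C^{X,u})\big)\le\Phi(X).$$

Lemma 2 completes the proof. $\square$

## 6. The Approximation Threshold

### 6.1. Attaining the Threshold

On regular instances, the only unavoidable loss is the one in Lemma 2.

**Theorem 2.** *Fix $\Gamma\ge2$ and $\varepsilon>0$. On $\Gamma$-regular instances with $\chi<\infty$, a deterministic polynomial-time algorithm finds a feasible calendar $A$ with*

$$U(A)\ge\frac{1-\varepsilon}{\chi}\,U^*.$$

*The exponent of the running time depends only on $\Gamma$ and $\varepsilon$.*

The proof uses two lemmas, proved in Appendices A and B. Both assume $\Gamma$-regularity. The first says that a viable calendar of small gains barely disturbs a promotion with a much larger gain. The second handles gains of comparable size. Let $\lambda=2\Gamma^2(1+\Gamma)$.

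**Lemma 3 (Small gains create little fatigue).** *Let $A$ be viable.*

1. *If $v\in A$ and $b_u\ge b_v$, then $\kappa_u(C^{A,v})\le\lambda\sqrt{b_v/b_u}$.*
2. *Some $A'\subseteq A$ has $\Phi(A')\ge b(A)/(4\lambda)$.*

**Lemma 4 (Comparable gains).** *Fix $W\ge1$ and $\varepsilon\in(0,1)$. Let $\mathcal B$ be a set of profitable promotions whose gains lie within a factor $W$ of each other, and let $\ell\le L$. Among feasible subsets of $\mathcal B$ of size at most $\ell$, one can find in polynomial time a viable one that maximizes $\Phi$ up to a factor $1-\varepsilon$.*

*Proof of Theorem 2.* Assume $\varepsilon=1/n$ for an integer $n\ge2$. The constants in $O(\cdot)$ depend only on $\Gamma$. By Lemma 2, it suffices to find a feasible calendar with $\Phi\ge(1-O(\varepsilon))\Phi^*$ and then rescale $\varepsilon$.

**Step 1: separating the gains.** Give each profitable $u$ the level $\lfloor\log_{n^2}(\Gamma/b_u)\rfloor$. Choose a residue modulo $n$ and discard the levels with that residue. Each maximal run of remaining levels forms a *band*. Number the nonempty bands $\mathcal B_1,\mathcal B_2,\dots$ by decreasing gain. Gains within a band differ by a factor of at most $n^{2n}$, and

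$$b_v\le\varepsilon^{2(j-i)}b_u\qquad\text{for }u\in\mathcal B_i,\ v\in\mathcal B_j,\ i<j.\tag{7}$$

Let $O$ attain $\Phi^*$. For some residue, the discarded terms of $\Phi(O)$ sum to at most $\varepsilon\Phi^*$. For that residue, Lemma 1 gives $\sum_j\Phi(O\cap\mathcal B_j)\ge(1-\varepsilon)\Phi^*$.

We try every residue, apply Lemma 4 to every band and every $\ell$, and divide the limit $L$ among the bands by dynamic programming. This gives viable feasible calendars $A_j\subseteq\mathcal B_j$ with

$$\sum_j|A_j|\le L,\qquad\sum_j\Phi(A_j)\ge(1-\varepsilon)^2\Phi^*,\qquad b(A_j)\le8\lambda\,\Phi(A_j).\tag{8}$$

The last inequality follows from Lemma 3, because no subset of $A_j$ has value above $2\Phi(A_j)$.

**Step 2: merging the calendars.** For each $j$, go through the promotions $x\in A_1\cup\dots\cup A_{j-1}$ in any order, and do the following.

- Let $x$ *claim* the $\Gamma$ earliest unclaimed promotions of $A_j$ after date $t_x$, or all of them if fewer remain.
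- Let $x$ *mark* the last promotion of $A_j$ dated at or before $t_x$, if there is one.

Let $A_j'$ consist of the promotions of $A_j$ that are neither claimed nor marked, and let $A=\bigcup_jA_j'$.

The two neighbors of $x$ in $A_j$ are both removed, and $A_j$ obeys the separation rule. So every member of $A'_j$ is more than $S$ periods from $x$, and $A$ is feasible. By (7), the promotions removed because of $x$ have total gain at most $(\Gamma+1)b_x\sum_{i\ge1}\varepsilon^{2i}=O(\varepsilon)b_x$.

**Step 3: bounding the interference.** Fix $u\in A_j'$.

Consider $x\in A_1\cup\dots\cup A_{j-1}$ with $t_x<t_u$. Since $u$ is unclaimed, $x$ claimed $\Gamma$ promotions of $A_j$ dated strictly between $t_x$ and $t_u$. Their total depth is at least $\Gamma\ge z_x$. By (4), their combined curve at $u$ dominates that of $x$. The claimed sets are disjoint from each other and from $A'_j$, so

$$C^{A_1'\cup\dots\cup A_j',\,u}\preceq C^{A_j,u}.$$

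Now let $l>j$. If $u$ marked no promotion of $A_l$, then $C^{A_l',u}=0$. Otherwise let $v$ be the promotion it marked. Every member of $A_l'$ that precedes $u$ also precedes $v$, so (4) gives $C^{A_l',u}\preceq C^{A_l,v}$. By Lemma 3 and (7), $\kappa_u(C^{A_l',u})\le\lambda\varepsilon^{l-j}$. Summing over $l$ and applying Lemma 1,

$$\pi_u^+(C^{A,u})\ge\pi_u^+(C^{A_j,u})-2\lambda\varepsilon\,b_u.$$

Each removed promotion contributed at most its gain to $\sum_j\Phi(A_j)$. Therefore $\Phi(A)\ge\sum_j\Phi(A_j)-O(\varepsilon)\sum_jb(A_j)$. By (8), this is at least $(1-O(\varepsilon))\Phi^*$. $\square$

### 6.2. Tightness

The Almost-Exponential Time Hypothesis (Almost-ETH) states that, for every $\gamma>0$, 3SAT on $n$ variables cannot be decided in time $O(2^{n^{1-\gamma}})$. We use two known results.

- Assume Almost-ETH and fix $\delta>0$. No polynomial-time algorithm, given a graph and an integer $k$, distinguishes graphs with a $k$-clique from graphs in which every $k$ vertices span at most $\delta\binom k2$ edges. This follows from Theorem 1 of Manurangsi (2026).
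- For every $\delta>0$, approximating the clique number of an $n$-vertex graph within a factor $n^{1-\delta}$ is NP-hard (Zuckerman 2007).

**Theorem 3 (Tightness for multiplicative demand).** *Fix $\varepsilon\in(0,1)$. The following statements hold even for 2-regular log-log instances with two prices and constant regular profit.*

1. *Fix a rational $\bar\chi>1$. Under Almost-ETH, no polynomial-time algorithm guarantees uplift $(1/\bar\chi+\varepsilon)U^*$ on instances with $\chi\le\bar\chi$.*
2. *Unless P = NP, no polynomial-time algorithm guarantees uplift $\Omega(\max\{\chi,N\}^{\varepsilon-1})\,U^*$.*

Part 1 matches Theorem 2. These instances have $\sigma=1$, so on them Theorem 1 is within a factor 16 of the best possible guarantee. Part 2 shows that the exponent of $N$ in Proposition 1 is also optimal. Both parts rest on the next lemma, proved in Appendix C.

**Lemma 5 (Encoding a graph in the recovery speeds).** *Let $G$ be a graph on $n\ge2$ vertices, let $1\le k\le n$, and let $\bar\chi\ge1$ be rational. One can construct in polynomial time a number $\omega>0$ and an instance of the kind in Theorem 3, with $L=n$, $\chi\le\bar\chi$ and $\underline R\ge e^{-1/n}$, such that:*

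1. *the profitable promotions correspond to the vertices of $G$, and every vertex set is feasible;*
2. *every vertex set $X$ satisfies $|U(X)/\omega-F(X)|\le1$, where*
$$F(X)=k|X|-\binom{|X|}2-(\bar\chi-1)\,\nu(X)$$
*and $\nu(X)$ is the number of nonadjacent pairs in $X$.*

*Proof of Theorem 3.* Recall that $U^*$ is attained by a set of profitable promotions.

1. A $k$-clique has $F\ge k^2/2$. Suppose instead that every $k$ vertices span at most $\delta\binom k2$ edges, and let $x=|X|$. If $x>3k$, then $F(X)\le0$. Otherwise $X$ spans at most $\delta\binom{\max\{x,k\}}2\le5\delta k^2$ edges. This follows by extending $X$ to $k$ vertices or by averaging over its $k$-subsets. Hence

$$F(X)\le kx-\bar\chi\binom x2+5\bar\chi\delta k^2\le\frac{k^2}{2\bar\chi}+2\bar\chi k+5\bar\chi\delta k^2.$$

For small $\delta$ and large $k$, this bound plus 2 is below $(1/\bar\chi+\varepsilon)(k^2/2-1)$. The uplift of the algorithm's calendar would then distinguish the two cases. Bounded $k$ is handled by enumeration.

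2. Take $k=n$ and $\bar\chi=n+1$, and let $s$ be the clique number. Deleting one vertex from each nonadjacent pair of $X$ leaves a clique. So $F(X)\le n(|X|-\nu(X))\le ns$, while a maximum clique has $F\ge ns/2$. Thus $U^*/(n\omega)$ is within a constant factor of $s$ for large $n$. Since $\max\{\chi,N\}\le n+1$, the algorithm would approximate $s$ within $O(n^{1-\varepsilon})$. $\square$

*Proof of Proposition 1, part 1.* Apply Lemma 5 with $k=\bar\chi=1$. Then $F\le1$, so $0<U^*\le2\omega$. The LP selects all $n$ vertices, and its uplift is at most $(n-\binom n2+1)\omega$. Let $n\to\infty$. $\square$

### 6.3. Additive Demand

Under (2), positive uplift is possible exactly when some $b_u$ is positive. Under additive demand, promotions are complements (Cohen et al. 2017), and no such simple test is available. We define $\chi$ by (1), using the coefficients of the past prices.

**Proposition 2.** *Fix $\varepsilon>0$. Deciding whether $U^*>0$ is NP-hard for nonnegative linear demand with two prices, zero costs, decreasing lag coefficients and $\chi\le1+\varepsilon$. Hence, unless P = NP, no polynomial-time algorithm guarantees a positive fraction of $U^*$ on these instances.*

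The proof is in Appendix D.

## 7. Conclusions

A calendar can be nearly optimal in total profit and still be worse than never promoting. For the multiplicative model (2), the fraction of uplift that can be guaranteed is governed by how much the recovery of demand accelerates. On regular instances, and under Almost-ETH, the threshold is exactly $1/\chi$. A strengthened version of the original LP comes within a constant factor of it.

These are worst-case results. The hard instances have long memory and promotions that barely break even. The algorithm of Theorem 2 has a very large exponent, and we have not tested (LP+) on retail data. We leave open whether Theorem 2 holds without regularity, and whether regular instances with convex lags can be solved exactly in polynomial time.

## Appendix A: Proof of Lemma 3

By regularity, every profitable $u$ satisfies $b_u\le\Gamma$ and

$$\frac{\beta_j}{1+\Gamma}\le R_{uj}\le\Gamma^2\beta_j\qquad(1\le j\le M).\tag{9}$$

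1. Write $C=C^{A,v}$. Viability and (3) give $\sum_jR_{vj}(C_0-C_j)\le b_v$. The promotions of $A$ have distinct dates and $\alpha\le\beta$, so

$$C_i\le\Gamma\sum_{j>i}\beta_j\le\Gamma(1+\Gamma)\sum_{j>i}R_{vj}.$$

Telescoping $C_0^2$ and exchanging the order of summation,

$$C_0^2\le2\sum_{i=0}^{M-1}(C_i-C_{i+1})C_i\le2\Gamma(1+\Gamma)\sum_jR_{vj}(C_0-C_j)\le2\Gamma(1+\Gamma)b_v\le\lambda\frac{b_v}{b_u}.$$

By (9), $R_{uj}\le(\lambda/2)R_{vj}$. Since $\lambda\ge4$ and $b_v\le b_u$,

$$\kappa_u(C)\le\sqrt{\lambda b_v/b_u}+\frac\lambda2\cdot\frac{b_v}{b_u}\le\lambda\sqrt{b_v/b_u}.$$

2. Part 1 with $u=v$ gives $\kappa_v(C^{A,v})\le\lambda$. Keep each promotion independently with probability $p=1/(2\lambda)$. By Lemma 1, the expected value of $\Phi$ is at least $\sum_{v\in A}p\,b_v(1-p\lambda)=b(A)/(4\lambda)$. $\square$

## Appendix B: Proof of Lemma 4

We first show that most histories have a short summary. Suppose dates $t_1<\dots<t_n$ in $\{1,\dots,T\}$ carry integer masses $\mu_i\in[1,Z]$. Let $\bar\mu_i(x)$ be the mass in $[x,t_i]$, which is zero for $x>t_i$.

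**Lemma 6 (Short summaries).** *Fix $Z$, $\eta>0$ and $0<\delta\le1/2$. One can construct in time polynomial in $T$ a family $\mathcal F$ of nonnegative nonincreasing functions on $\{1,\dots,T\}$ with the following property. For any dates and masses as above, there are functions $E_1,\dots,E_n$ such that:*

*(a) $\bar\mu_i\le E_i\le(1+4\delta)\bar\mu_i$;*

*(b) $E_l(x)\ge E_i(x)+\mu_l$ whenever $i<l$ and $x\le t_l$;*

*(c) $E_i\in\mathcal F$ for all but at most $\eta n$ indices $i$.*

*Proof.* Pad the horizon to length $2^h$ with $h\ge1$, and consider its binary tree of dyadic intervals. Write $\mu(J)$ for the mass in an interval $J$.

**Rounding dates.** Call a dyadic interval $J\subseteq[1,t_i]$ *$i$-light* if it is a single period, or if $\max J<t_i$ and

$$\mu(J)\le\delta\,\mu((\max J,t_i]).$$

The maximal $i$-light intervals partition $[1,t_i]$. Let $s_i(x)$ be the left end of the one containing $x$. Then $\bar\mu_i(x)\le\bar\mu_i(s_i(x))\le(1+\delta)\bar\mu_i(x)$. An $i$-light interval is $l$-light for every $l>i$, so $s_l(x)\le s_i(x)$.

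**Rounding masses.** For an integer $p\ge1$, let $\mathcal G_p$ be the set of integers $y\in[0,p]$ that are divisible by every $2^a\le\delta(p-y)$, where $a$ ranges over the nonnegative integers. The set contains 0. It has $O(1/\delta)$ elements in each dyadic range of $p-y$, so $|\mathcal G_p|=O(\delta^{-1}\log(2p))$. Also, $\mathcal G_{p'}\cap[0,p]\subseteq\mathcal G_p$ for $p'\ge p$.

For an integer $y\in[0,p]$, let $\lfloor y\rfloor_p$ be the largest element of $\mathcal G_p$ not exceeding $y$. We claim that

$$p-\lfloor y\rfloor_p\le(1+2\delta)(p-y).\tag{10}$$

If $2\delta(p-y)<1$, then $y\in\mathcal G_p$. Otherwise choose $a$ with $2^a\le2\delta(p-y)<2^{a+1}$, and round $y$ down to a multiple $y'$ of $2^a$. Then $p-y'\le(1+2\delta)(p-y)\le2(p-y)$. Hence $\delta(p-y')<2^{a+1}$, so $y'\in\mathcal G_p$. This proves (10).

**The summaries.** Let $P(x)$ be the mass before date $x$, and let $p_i=\mu_1+\dots+\mu_i$. Define

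$$E_i(x)=p_i-\lfloor P(s_i(x))\rfloor_{p_i}\quad(x\le t_i),\qquad E_i(x)=0\quad(x>t_i).$$

Property (a) follows from (10) and $(1+\delta)(1+2\delta)\le1+4\delta$.

For (b), first let $x\le t_i$. The nesting of the intervals and of the grids gives $\lfloor P(s_l(x))\rfloor_{p_l}\le\lfloor P(s_i(x))\rfloor_{p_i}$. Hence $E_l(x)-E_i(x)\ge p_l-p_i\ge\mu_l$. For $t_i<x\le t_l$, property (b) follows from (a).

**Counting.** Call a dyadic interval $J$ *$i$-heavy* if $\max J<t_i$ and $J$ is not $i$-light. All masses are at least 1, so a given $J$ is $i$-heavy for at most $\mu(J)/\delta$ indices $i$. Summing over the $h$ levels of nonsingleton intervals gives at most $hnZ/\delta$ heavy pairs $(i,J)$. Hence all but at most $\eta n$ indices have at most $hZ/(\delta\eta)$ heavy intervals.

Fix such an index $i$. Every strict ancestor of a maximal $i$-light interval either contains $t_i$ or is $i$-heavy. These ancestors thus form a rooted subtree with $O(h)$ nodes, where constants now depend on $Z,\delta,\eta$. This subtree and $t_i$ determine the partition, which has $O(h)$ parts.

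There are $2^{O(h)}$ such subtrees. Given $p_i\le TZ$, there are $2^{O(h)}$ monotone maps from the parts to $\mathcal G_{p_i}$. Let $\mathcal F$ consist of the functions obtained from all choices of $t_i$, $p_i$, the subtree and the map. This family has polynomial size and satisfies (c). $\square$

*Proof of Lemma 4.* Let $\delta=\varepsilon/(4\lambda(7\lambda+1))$. Give promotion $u$ the mass $\mu_u=\lceil z_u/\delta\rceil$, so that $z_u\le\delta\mu_u\le(1+\delta)z_u$. Take $\mathcal F$ from Lemma 6 with $Z=\lceil\Gamma/\delta\rceil$ and $\eta=\delta/W$.

For a nonincreasing function $E$ that vanishes from date $t_u$ on, define the curve

$$C[E,u]=\delta\sum_{x<t_u}\big(E(x)-E(x+1)\big)\,\alpha^{(t_u-x)}.$$

Summation by parts and (4) show that $E\le E'$ implies $C[E,u]\preceq C[E',u]$.

We build an acyclic graph. Its nodes are the pairs $(u,E)\in\mathcal B\times\mathcal F$ such that $E\ge\mu_u$ up to date $t_u$ and $E=0$ afterwards. A path earns $b_u$ at its first node $(u,E)$. There is an arc from $(u,E)$ to $(v,E')$ if

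$$t_v>t_u+S\qquad\text{and}\qquad E'(x)\ge E(x)+\mu_v\ \text{ for all }x\le t_v.$$

This arc earns $\pi_v^+(C[E,v])$. We compute a path of maximum reward with at most $\ell$ nodes, allowing the empty path.

The promotions on any such path form a feasible calendar $A$. By induction along the path, each $E(x)$ is at least the mass of the promotions chosen so far with dates at least $x$. Thus $C[E,v]\succeq C^{A,v}$ on each arc, and $\Phi(A)$ is at least the reward of the path.

Conversely, let $O=\{u_1,\dots,u_n\}$, in chronological order, be a viable optimum for the problem in Lemma 4. By Lemma 3, $b(O)\le4\lambda\Phi(O)$. Apply Lemma 6 to $O$ and keep the indices with $E_i\in\mathcal F$. By (a) and (b), the kept pairs $(u_i,E_i)$ form a path. The omitted promotions have total gain at most $\eta Wb(O)=\delta b(O)$.

For consecutive kept indices $i<l$, property (a) gives

$$C[E_i,u_l]\preceq(1+4\delta)(1+\delta)\,C^{O,u_l}\preceq(1+7\delta)\,C^{O,u_l}.$$

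By Lemmas 1 and 3, the corresponding arc earns at least $\pi_{u_l}^+(C^{O,u_l})-7\delta\lambda b_{u_l}$. The first node earns at least its term in $\Phi(O)$. So the path earns at least

$$\Phi(O)-(7\lambda+1)\delta\,b(O)\ge(1-\varepsilon)\Phi(O).$$

Finally, we delete the promotions with zero terms from the computed calendar to make it viable. $\square$

## Appendix C: Proof of Lemma 5

Give vertex $v\in\{1,\dots,n\}$ the date $t_v=2(nv^2+v)$. For $v>w$,

$$(t_v-t_w)/2=(v-w)\big(n(v+w)+1\big).$$

The residue of this number modulo $n$ determines $v-w$, and hence $v+w$. So distinct pairs have distinct differences, and all differences are at least 2.

Set $M=t_n$, $T=2M$, $L=n$, $S=1$, $K=1$ and $r_t=1$ for $t\le T$. Put

$$\eta=\frac1{8n^2M^3\bar\chi^2},\qquad\tau=\bar\chi M\eta.$$

Let $\Delta_1=1$. For $2\le m\le M$, let $\Delta_m=\bar\chi\eta$ if $m$ is the difference of the dates of a nonadjacent pair, and let $\Delta_m=\eta$ otherwise. Then $\chi\le\bar\chi$ and $\beta_2\le\tau$. The total-profit guarantee of Cohen et al. is

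$$\underline R=\exp\Big(-\sum_{i=1}^{n-1}\beta_{2i}\Big)\ge e^{-n\tau}\ge e^{-1/n}.$$

Choose a rational $\theta\in[1/2,1]$ within $\tau$ of $1-e^{-\beta_1}$, and let $\omega=\theta\eta$. Set $b_u=k\omega$ at the vertex dates and $b_u=-1$ at all other dates. The lifts $a_u=b_u+\sum_jR_{uj}$ then lie in $[-1,1]$, and the instance is 2-regular.

The instance arises from log-log demand. Take prices $1$ and $1/2$, lag elasticities $\beta_m/\ln2$, and $f_t(p)=p^{-2}/(1-c_t)$. Then $r_t=1$. The promotional profit $(2-4c_t)/(1-c_t)$ takes every value in $[0,2]$ as $c_t$ ranges over $[0,1/2]$, so each lift can be realized.

Now let $X$ be a vertex set, let $u\in X$, and write $H=H^{X,u}$. We have $H_0\le n\tau$, and $R_{uj}\le\tau$ for $j\ge2$. By (3),

$$\pi_u(H)=b_ue^{-H_0}-R_{u1}(e^{-H_1}-e^{-H_0})-\sum_{j\ge2}R_{uj}(e^{-H_j}-e^{-H_0}).$$

We estimate the three terms separately.

- $b_ue^{-H_0}$ is within $n^2\tau^2$ of $k\omega$.
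- $R_{u1}(e^{-H_1}-e^{-H_0})$ is within $2n^2\tau^2$ of $\theta(H_0-H_1)$.
- The last sum lies between 0 and $Mn\tau^2$.

Moreover, $H_0-H_1=\sum_{v\in X:\,t_v<t_u}\Delta_{t_u-t_v}$. Summing over $u\in X$ gives

$$|U(X)-\omega F(X)|\le4Mn^2\tau^2=\eta/2\le\omega.\qquad\square$$

## Appendix D: Proof of Proposition 2

Take prices 2 and 1 and zero costs, and let $x_t\in\{0,1\}$ indicate a promotion. Let demand be

$$d_t=\bar d_t+\Lambda x_t-\sum_{m=1}^M\beta_mx_{t-m}.$$

Expanding the profit $\sum_t(2-x_t)d_t$ gives

$$U(A)=\sum_{t\in A}b_t+\sum_{s,t\in A:\,s<t}\beta_{t-s},\qquad b_t=\Lambda-\bar d_t-2\sum_{m\le T-t}\beta_m.$$

For large $\Lambda$, any prescribed values $b_t$ can be obtained with $\bar d_t\ge\sum_m\beta_m$. Demand is then nonnegative under every calendar.

We reduce from the NP-complete Multicolored Clique problem. We are given a graph whose $n$ vertices are split into $L\ge2$ color classes, and we ask for a clique with one vertex of each color.

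Let $S=2(n^3+n)$. Give a vertex $v$ of color $i$ the date $t_v=3Si+2(nv^2+v)$. Two vertices then obey the separation rule exactly when their colors differ. A difference of dates determines the difference of colors, and then determines the pair as in Appendix C.

Choose an integer $B\ge2$ with $(B+1)/(B-1)\le1+\varepsilon$. Take $M>\max_vt_v$ and $T=2M$. For $1\le m\le M$, set

$$\beta_m=B(M+1-m)+\mathbf 1[m=|t_v-t_w|\text{ for some edge }vw].$$

Every $\Delta_m$ with $m\le M$ lies in $[B-1,B+1]$. So $\beta$ is decreasing and $\chi\le1+\varepsilon$. For a vertex $v$ of color $i$, set

$$b_{t_v}=-\frac{(B(M+1)+1)(L-1)}2+B(2i-L-1)\,t_v+\frac1{2L}.$$

At all other dates, make $b_t$ so negative that any calendar using $t$ has negative uplift.

Consider a feasible set of $x$ vertices with $1\le x<L$. Its uplift is $-B(M+1)x(L-x)/2$, plus terms that do not depend on $M$ and are polynomially bounded in $n$. A polynomially large $M$ makes all these uplifts negative.

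If $X$ has one vertex of each color, the terms involving $B$ cancel. Writing $e(X)$ for the number of edges in $X$, we obtain

$$U(X)=e(X)-\binom L2+\frac12.$$

Hence $U^*>0$ exactly when the required clique exists. $\square$
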